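# Optimal local convergence with one frozen inverse operator for large systems with decaying singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a large system $F(t)=0$ can be solved near a zero $t^*$ when a single matrix $A$ is inverted and $F$ is accessed through $q$ function values or Jacobian–vector products. We assume a centre-Lipschitz condition with a small constant, and that the singular values of $I-A^{-1}F'(t^*)$ are bounded by a nonincreasing null sequence $\alpha_j\le 1/16$. If $\ln(1/\alpha_j)=o(\sqrt j)$, the smallest worst-case error in every dimension $m\ge q+3$ is $(1+o(1))^q\alpha_1\cdots\alpha_q$. An explicit multisecant method attains it with one function value and one solve per step, and no deterministic or randomized method does better. For faster decay subject to a doubling condition, we find the optimal number of correct digits up to a factor $1+o(1)$. For uniformly regular finite difference reaction–diffusion systems in $n\le3$ dimensions and a sufficiently close starting point, $(n/2+o(1))\,d/\log_{10}d$ solves give $d$ digits on every mesh. On two-component periodic systems this count is optimal among methods built from linear combinations, solves and any mesh-independent number of function and derivative evaluations.

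**Keywords** Systems of nonlinear equations · Frozen inverse operator · Multisecant methods · Optimal convergence · Computational efficiency

**Mathematics Subject Classification** 65H10 · 65Y20 · 65N22

## 1 Introduction

The discretization of a nonlinear model usually leads to a system $F(t)=0$, where $F:\mathbb R^m\to\mathbb R^m$ and $m$ is large. In Newton's method
$$t_{k+1}=t_k-F'(t_k)^{-1}F(t_k),$$
much of the work goes into factorizing the Jacobian. Since Traub (1964) and Shamanskii (1967), many methods have therefore reused one factorization over several steps. Sharma and Kumar (2022) factorize $A=F'(t_0)$, evaluate a second Jacobian at a Jarratt point $w$, and continue with
$$w^{(j+1)}=w^{(j)}-\tfrac12\big(5I-3A^{-1}F'(w)\big)A^{-1}F(w^{(j)}).\tag{1}$$
Each such step raises the order by two.

Sharma and Kumar measure a method by the total work needed for $d$ digits, and they identify inversions as the main obstacle. This leads to a basic question. *If only one matrix is ever inverted, how many steps are needed for $d$ digits, and which method needs the fewest?* Bounds on the order, such as those of Colbrook (2026) and Castro Marín (2026), do not answer it. They fix the number of steps and let $t_0$ tend to the zero $t^*$, whereas here $t_0$ is fixed and the number of steps grows.

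The boundary value problems among the examples of Sharma and Kumar suggest where to look. For such problems the singular values of
$$T=I-A^{-1}F'(t^*)$$
decay at a rate independent of the mesh. Let $\alpha_j$ bound these singular values. Under the local hypotheses of Sect. 2, and provided $\ln(1/\alpha_j)=o(\sqrt j)$, we prove that the optimal error after $q$ evaluations in dimension $m\ge q+3$ is
$$(1+o(1))^q\,\alpha_1\alpha_2\cdots\alpha_q.\tag{2}$$
Thus the best average contraction per step is known asymptotically, including its constant, and it is the same as for linear equations. The method that attains (2) needs no knowledge of the $\alpha_j$ or of a Lipschitz constant. On the elliptic models of Sect. 6 it needs $O(d/\log d)$ solves, while (1) can require a number proportional to $d$.

The closest earlier results concern linear equations. Winther (1980) and Nevanlinna (1993) studied superlinear convergence for compact perturbations of the identity, and Axelsson and Karátson (2007) obtained mesh-independent rates. Moret (1997) bounded the GMRES residual by products of singular values. Our upper bound is a nonlinear counterpart of his estimate and builds on the same determinant idea. A Krylov method can also be restarted inside each Newton step; see, for example, Antal and Karátson (2008). For algebraic decay this already gives the right leading term of the number of digits, but the resulting estimate loses a factor exponential in $q$ (see Sect. 5.1).

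For nonlinear equations, Sachs (1986), Griewank (1987) and Kelley and Sachs (1991) proved superlinear convergence of Broyden's method under compactness assumptions. Its explicit estimates based on the Frobenius norm have the form $(C/q)^{q/2}$ (Lin et al. 2021). Methods that retain all secant information (Anderson 1965; Gay and Schnabel 1978) are closely related to Krylov methods on linear problems (Walker and Ni 2011). On nonlinear problems, nearly dependent steps amplify the errors in old secant equations. We use the weighted least squares update of Vanderbilt and Louie (1984); see also Johnson (1988). The update itself is not new. Our contribution is a choice of weights and a proof that it attains (2), without restarts or any assumption on the independence of the steps.

Lower bounds for linear equations go back to Nemirovsky and Yudin (1983). Dereziński et al. (2026) proved bounds for randomized methods in terms of the dimension, the condition number and the number of outlying singular values. As in their result on transpose-free methods, we hide a random orthogonal matrix. We then estimate a determinant by Jensen's formula, which captures every singular value with no constant loss per step.

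Section 2 gives the definitions. The method is formulated and analyzed in Sect. 3, and the lower bound is proved in Sect. 4. Section 5 combines the two and compares efficiencies. Reaction–diffusion models are treated in Sect. 6, and Sect. 7 contains the conclusions.

## 2 Basic definitions

Vector norms are Euclidean and matrix norms are spectral, unless indicated otherwise. Arithmetic is exact. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros.

### 2.1 Class of problems

Fix $R>0$ and a sequence
$$\tfrac1{16}\ge\alpha_1\ge\alpha_2\ge\cdots>0,\qquad \alpha_j\to0.$$
Let $t_0\in\mathbb R^m$ and a nonsingular matrix $A$ be given. The class $\mathcal F$ consists of the continuously differentiable maps $F$ that have a zero $t^*$ with $\|t_0-t^*\|\le R$ and satisfy
$$\|A^{-1}(F'(t)-F'(t^*))\|\le\frac{\alpha_1}{R}\|t-t^*\|\quad\text{on }\Omega=\{t:\|t-t^*\|\le R\},\tag{3}$$
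$$\sigma_j(T)\le\alpha_j\quad(j\ge1),\qquad T=I-A^{-1}F'(t^*).\tag{4}$$
Condition (3) is the usual centre-Lipschitz condition. When $A=F'(t_0)$, it already implies (4) for $j=1$.

### 2.2 Optimal error

An *evaluation* returns one vector, either $F(t)$ or $F'(t)v$. A method chooses the arguments adaptively and, after at most $q$ evaluations, returns an approximation $\hat t$. It knows $A$, $t_0$, $R$ and the $\alpha_j$. It may use random numbers and arbitrary measurable rules, and it may solve any number of systems with $A$. For instance, the method of order $2j+1$ of Sharma and Kumar makes $2j$ evaluations and $2j$ solves.

The *optimal error* is
$$E_q=\inf_{\text{methods}}\ \sup_{F\in\mathcal F}\ \exp\big(\mathbb E\ln\|\hat t-t^*\|\big),$$
where the expectation refers to the random numbers. Thus $-\log_{10}E_q$ is the best guaranteed mean number of correct digits. Our upper bounds are deterministic, so by Jensen's inequality the results also hold for the mean error.

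### 2.3 Volumes

Let $\operatorname{vol}(x_1,\dots,x_j)$ be the square root of the Gram determinant. Put $\pi_j(X)=\sigma_1(X)\cdots\sigma_j(X)$ and $\pi_0(X)=1$. We use the standard inequality
$$\operatorname{vol}(Xz_1,\dots,Xz_j)\le\pi_j(X)\,\|z_1\|\cdots\|z_j\|\tag{5}$$
and the following estimate for an appended column.

**Lemma 1** *For a matrix $X$, a column $c$ and $j\ge1$,*
$$\pi_j([X,c])^2\le\pi_j(X)^2+\|c\|^2\pi_{j-1}(X)^2.$$

*Proof* We may assume that $j$ does not exceed the number of rows. Then the left side equals $\det(Q^T(XX^T+cc^T)Q)$ for some $Q$ with $j$ orthonormal columns. With $N=Q^TXX^TQ$, this determinant is
$$\det N+(Q^Tc)^T\operatorname{adj}(N)\,Q^Tc.$$
The $i$-th largest eigenvalue of $N$ is at most $\sigma_i(X)^2$. Hence $\det N\le\pi_j(X)^2$ and $\|\operatorname{adj}N\|\le\pi_{j-1}(X)^2$. ∎

## 3 Formulation of the method

### 3.1 The scheme

For iterates $t_0,t_1,\dots$, write $g_k=A^{-1}F(t_k)$ and
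$$s_k=t_{k+1}-t_k,\quad u_k=\frac{s_k}{\|s_k\|},\quad y_k=u_k-\frac{g_{k+1}-g_k}{\|s_k\|},\quad \delta_k=\Big(\frac{\|s_k\|}{\|s_0\|}\Big)^{1/2}.$$
For an affine map we would have $y_k=Tu_k$. We therefore approximate $T$ by the matrix $B_k$ that minimizes
$$\|B\|_F^2+\sum_{i<k}\delta_i^{-2}\|Bu_i-y_i\|^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Put $U_k=[u_0,\dots,u_{k-1}]$, $Y_k=[y_0,\dots,y_{k-1}]$ and $D_k=\operatorname{diag}(\delta_0^2,\dots,\delta_{k-1}^2)$. Then
$$B_0=0,\qquad B_k=Y_k(U_k^TU_k+D_k)^{-1}U_k^T.\tag{6}$$
The method is
$$\begin{aligned}t_{k+1}&=t_k-(I-B_k)^{-1}g_k\\&=t_k-g_k-Y_k\big(D_k+U_k^T(U_k-Y_k)\big)^{-1}U_k^Tg_k.\end{aligned}\tag{7}$$
The second form follows from the Woodbury identity, and its $k\times k$ matrix is nonsingular whenever $I-B_k$ is. If $g_k=0$, the method stops and all later iterates equal $t_k$.

Computing $t_q$ takes $q$ values of $F$ and $q$ solves with $A$. Step $k$ needs $O(mk+k^3)$ further operations.

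### 3.2 Convergence analysis

Let $\epsilon_k=t_k-t^*$ and
$$\kappa_q=2\Big(q\sum_{j=1}^q\alpha_j^2\Big)^{1/2}.$$
Since $\alpha_j\to0$, we have $\kappa_q=o(q)$.

**Theorem 1** *Let $F\in\mathcal F$ and $t_0\ne t^*$. Method (7) is well defined, remains in $\Omega$ and satisfies $\|\epsilon_{k+1}\|\le4\alpha_1\|\epsilon_k\|$. For all $q\ge1$ and $\tau>0$, the relative errors $\rho_k=\|\epsilon_k\|/\|\epsilon_0\|$ satisfy*
$$\rho_q\le e^{\kappa_q}\prod_{j=1}^{q-1}\max(\alpha_j,\tau)\prod_{k=0}^{q-1}\Big(1+\frac{\rho_k}{\tau^2}\Big).\tag{8}$$
*In particular, with $\ell=\lceil\log_2(1/\alpha_q)\rceil$,*
$$\rho_q\le2^{\ell^2+\ell+2}\,e^{\kappa_q}\,\alpha_1\cdots\alpha_{q-1}.\tag{9}$$

*Proof* The idea is to give the error of each secant equation its own coordinate. The nonlinear data then become exact data for one linear operator on a larger space.

Let $\phi(t)=t-A^{-1}F(t)$, so that $\phi'(t^*)=T$. By (3) and (4),
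$$\|\phi(t)-t^*\|\le\tfrac32\alpha_1\|t-t^*\|\quad\text{on }\Omega.\tag{10}$$
In particular, $t^*$ is the only zero in $\Omega$. Fix $q$. If the method stops at an index $k\le q$, the induction below applies up to that index and gives $t_k=t^*$, so (8) is trivial. Assume that it does not stop.

*Step 1: the linear extension.* Let $\xi_0,\dots,\xi_{q-1}$ be the standard basis of $\mathbb R^q$. Define
$$c_i=\frac{y_i-Tu_i}{\delta_i},\qquad \widetilde T=[T,c_0,\dots,c_{q-1}],\qquad \tilde u_i=(u_i,\delta_i\xi_i)\in\mathbb R^{m+q}.$$
The vectors $\tilde u_i$ are linearly independent, and $\widetilde T\tilde u_i=y_i$. Let $\Pi_k$ be the orthogonal projector onto the span of $\tilde u_0,\dots,\tilde u_{k-1}$. Their Gram matrix is $U_k^TU_k+D_k$, so (6) reads
$$B_kx=\widetilde T\,\Pi_k(x,0).\tag{11}$$
The right side involves only $T$ and $c_0,\dots,c_{k-1}$.

*Step 2: contraction.* Let $k\le q$, and suppose that $\|\epsilon_{i+1}\|\le\frac14\|\epsilon_i\|$ for all $i<k$. For these $i$,
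$$\tfrac34\|\epsilon_i\|\le\|s_i\|\le\tfrac54\|\epsilon_i\|,\qquad \tfrac35\rho_i\le\delta_i^2\le\tfrac53\rho_i.\tag{12}$$
Since $y_i=\int_0^1\phi'(t_i+\lambda s_i)u_i\,d\lambda$, condition (3) gives
$$\|y_i-Tu_i\|\le\frac{\alpha_1}{2R}(\|\epsilon_i\|+\|\epsilon_{i+1}\|)\le\tfrac58\alpha_1\rho_i.$$
Using (12) and $\rho_i\le4^{-i}$, we obtain
$$\|c_i\|^2\le\tfrac34\alpha_1^2\rho_i,\qquad \sum_{i<k}\|c_i\|^2\le\alpha_1^2.\tag{13}$$
By (11), $\|B_k\|\le2\alpha_1\le\frac18$. Thus $t_{k+1}$ is defined, and
$$\epsilon_{k+1}=(I-B_k)^{-1}\big(\phi(t_k)-t^*-B_k\epsilon_k\big).$$
Now (10) gives $\|\epsilon_{k+1}\|\le\frac87\cdot\frac72\alpha_1\|\epsilon_k\|=4\alpha_1\|\epsilon_k\|$, which completes the induction. It also follows that $\|\widetilde T\|\le\frac18$.

*Step 3: a product formula.* Apply the Gram–Schmidt process:
$$\tilde u_k-\Pi_k\tilde u_k=r_kf_k,\qquad r_k>0,$$
where $f_0,\dots,f_{q-1}$ are orthonormal. The vector $(0,\xi_k)$ is orthogonal to all earlier $\tilde u_i$, so $\Pi_k\tilde u_k=\Pi_k(u_k,0)$. From (7) we have $g_k+s_k=B_ks_k$. Therefore
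$$-g_{k+1}=\|s_k\|(y_k-B_ku_k)=\|s_k\|\,r_k\widetilde Tf_k.$$
Consequently, for $0\le k<q$,
$$s_{k+1}=\|s_k\|\,r_kv_k,\qquad v_k=(I-B_{k+1})^{-1}\widetilde Tf_k.\tag{14}$$
Here $\|v_k\|\le\frac87\|\widetilde Tf_k\|\le\frac17$. By (11),
$$v_k=\widetilde Tz_k,\qquad z_k=f_k+\Pi_{k+1}(v_k,0),\qquad \|z_k\|\le1+\|v_k\|.\tag{15}$$

By Ky Fan's maximum principle, $\sum_k\|\widetilde Tf_k\|^2$ is at most the sum of the $q$ largest eigenvalues of $TT^T+\sum_ic_ic_i^T$. By (4) and (13), this sum is at most $2\sum_{j\le q}\alpha_j^2$. The Cauchy–Schwarz inequality gives
$$\prod_{k<q}(1+\|v_k\|)\le\exp\sum_{k<q}\|v_k\|\le e^{\kappa_q}.\tag{16}$$

Since $\|\tilde u_0\|=\sqrt2$,
$$r_0\cdots r_{q-1}=\operatorname{vol}(\tilde u_0,\dots,\tilde u_{q-1})\le\sqrt2\,\operatorname{vol}(\tilde u_1,\dots,\tilde u_{q-1}).$$
Moreover, (14) shows that $u_k=v_{k-1}/\|v_{k-1}\|$ for $k\ge1$. Let $V$ be the volume of the vectors
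$$\|v_{k-1}\|\tilde u_k=(v_{k-1},\ \delta_k\|v_{k-1}\|\xi_k),\qquad 1\le k<q.$$
Multiplying the norms in (14) and using (12), we get
$$\rho_q\le\frac53\,\frac{\|s_q\|}{\|s_0\|}\le\frac53\sqrt2\,\|v_{q-1}\|\,V\le V.\tag{17}$$

*Step 4: the volume.* The Gram matrix defining $V$ is that of $v_0,\dots,v_{q-2}$ plus a diagonal matrix. Expansion in principal minors gives
$$V^2=\sum_{J\subset\{1,\dots,q-1\}}\operatorname{vol}(v_{k-1}:k\notin J)^2\prod_{k\in J}\delta_k^2\|v_{k-1}\|^2.$$
Put $\Gamma(X)=\max_{0\le j<q}\tau^{q-1-j}\pi_j(X)$. By (5), (15) and (16), the volume in the term $J$ is at most $e^{\kappa_q}\tau^{-|J|}\Gamma(\widetilde T)$. Also $\delta_k^2\|v_{k-1}\|^2\le\rho_k$. Hence
$$V\le e^{\kappa_q}\,\Gamma(\widetilde T)\prod_{k<q}(1+\rho_k/\tau^2)^{1/2}.$$
By Lemma 1, appending a column $c$ multiplies $\Gamma$ by at most $(1+\|c\|^2/\tau^2)^{1/2}$. Thus (4) and (13) imply
$$\Gamma(\widetilde T)\le\prod_{j=1}^{q-1}\max(\alpha_j,\tau)\prod_{k<q}(1+\rho_k/\tau^2)^{1/2}.$$
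Together with (17), these two estimates prove (8).

Finally, take $\tau=\alpha_q\ge2^{-\ell}$. The last product in (8) is at most
$$\prod_{k\ge0}(1+4^{\ell-k})\le2^{\ell(\ell+1)}\cdot2e^{2/3}\le2^{\ell^2+\ell+2},$$
which proves (9). ∎

If $A=F'(t_0)$ and $F'$ is Lipschitz continuous near a simple zero, we may take $R=\|\epsilon_0\|$ and $\alpha_1=O(\|\epsilon_0\|)$. The first assertion then gives order at least $q+1$ with $q$ solves, which matches the order of the Newton–Jarratt family for the same number of solves.

## 4 Lower bound for all methods

The next theorem shows that the product in (9) is necessary, even when the frozen matrix is the exact Jacobian at the starting point.

**Theorem 2** *Let $m\ge q+3$. For every deterministic or randomized method with $q$ evaluations, there is a quadratic polynomial map $F\in\mathcal F$ with $F'(t_0)=A$ such that*
$$\exp\big(\mathbb E\ln\|\hat t-t^*\|\big)\ge\frac{R}{12(q+2)^{3/2}}\prod_{j=1}^{q+1}\frac{\alpha_{j+2}}{1+\alpha_j}.\tag{18}$$

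*Proof* By translation, assume $t_0=0$. Let $e_1,\dots,e_m$ be the standard basis, and put
$$S=\operatorname{diag}(\alpha_1,\dots,\alpha_m),\qquad \theta=1-\frac1{q+2},\qquad \beta=\frac R{2(q+2)}.$$
Let $H=\operatorname{span}(e_2,\dots,e_{q+3})$. Let $W$ be a uniformly distributed orthogonal transformation of $H$, extended by zero on $H^\perp$. Define
$$F(t)=A\big(t-\theta Re_1-\beta e_2-R^{-1}\langle e_1,t\rangle SWt\big).$$

*Step 1: membership in the class.* We have
$$A^{-1}F'(t)=I-R^{-1}SC(t),\qquad C(t)v=W\big(\langle e_1,t\rangle v+\langle e_1,v\rangle t\big).$$
The matrix $C(t)$ is linear in $t$. Since $e_1\perp H$, the Cauchy–Schwarz inequality gives $\|C(t)\|\le\|t\|$. Thus $F'(0)=A$ and (3) holds. The point
$$t^*=\theta Re_1+\beta(I-\theta SW)^{-1}e_2$$
is a zero, and $\|t^*\|\le\theta R+2\beta=R$. Since $T=R^{-1}SC(t^*)$, condition (4) holds as well.

*Step 2: the information.* Fix the random numbers of the method. The result of evaluation $j$ is determined by a single product $Wx_j$, where $x_j\in H$ depends only on earlier results. Let $x_{q+1}$ be the projection of $\hat t$ onto $H$.

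Choose orthonormal $f_1,\dots,f_{q+1}\in H$ successively so that $x_j\in\operatorname{span}(f_1,\dots,f_j)$. When $x_j$ gives no new direction, choose $f_j$ by a fixed measurable rule. Put $z_j=Wf_j$. Then $f_j$ is a function of $z_1,\dots,z_{j-1}$.

Given these earlier vectors, the unexplored part of $W$ is a uniformly distributed isometry between the two orthogonal complements in $H$. This is the usual invariance property of Haar measure; compare Dereziński et al. (2026, Theorem 3.1). Hence $z_j$ is uniform on the unit sphere of the complement of $z_1,\dots,z_{j-1}$. It follows that, whatever the method, $(z_1,\dots,z_{q+1})$ is a uniformly distributed orthonormal frame in $H$.

*Step 3: a determinant.* For $0\le j\le q+1$, define the determinant in $H$
$$V_j=\big|\det(e_2,\ \theta Sz_1-f_1,\dots,\theta Sz_j-f_j,\ \theta Sz_{j+1},\dots,\theta Sz_{q+1})\big|.$$
These quantities are bounded above. We claim that
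$$\mathbb E\ln V_j\ge\mathbb E\ln V_{j-1}.\tag{19}$$
Condition on all $z_i$ with $i\ne j$. This fixes $f_1,\dots,f_j$. Since $\dim H=q+2$, the vector $z_j$ is uniform on a circle. By linearity in one column, there are constants $a,c$ and a uniform angle $\varphi$ such that
$$V_{j-1}=|a\cos\varphi|,\qquad V_j=|a\cos\varphi-c|.$$
For $\zeta=e^{i\varphi}$ we have $|a\cos\varphi-c|=\frac12|a\zeta^2-2c\zeta+a|$. If $a\neq0$, Jensen's formula gives
$$\frac1{2\pi}\int_0^{2\pi}\ln|a\cos\varphi-c|\,d\varphi\ \ge\ \ln\frac{|a|}2=\frac1{2\pi}\int_0^{2\pi}\ln|a\cos\varphi|\,d\varphi.$$
The case $a=0$ is trivial, and (19) follows.

Let $z\in H$ be a unit normal to the frame, with a random sign. Then
$$V_0=\theta^{q+1}\alpha_3\cdots\alpha_{q+3}\,|\langle e_2,z\rangle|.$$
The vector $z$ is distributed as $\gamma/\|\gamma\|$, where $\gamma$ is standard Gaussian in dimension $q+2$. We have $\mathbb E\ln|\gamma_1|=-0.635\ldots>-\ln2$ and $\mathbb E\ln\|\gamma\|\le\frac12\ln(q+2)$. Since $\theta^{q+1}\ge1/e$, (19) yields
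$$\exp(\mathbb E\ln V_{q+1})\ge\frac{\alpha_3\cdots\alpha_{q+3}}{2e\sqrt{q+2}}.\tag{20}$$

*Step 4: the error.* Put $w_j=(I-\theta SW)f_j$. The projection of $(I-\theta SW)(\hat t-t^*)$ onto $H$ is $(I-\theta SW)x_{q+1}-\beta e_2$. Therefore
$$(1+\alpha_1)\|\hat t-t^*\|\ge\beta\operatorname{dist}\big(e_2,\operatorname{span}(w_1,\dots,w_{q+1})\big)=\frac{\beta V_{q+1}}{\operatorname{vol}(w_1,\dots,w_{q+1})}.$$
Weyl's inequality gives $\sigma_j(I-\theta SW)\le1+\alpha_j$. By (5), the denominator is at most $\prod_{j\le q+1}(1+\alpha_j)$.

Take logarithms, and use (20) and $4e(1+\alpha_1)<12$. This proves (18) with the expectation taken over $W$, for each choice of the random numbers. Averaging also over those numbers shows that some fixed $W$ satisfies (18). ∎

The same proof applies to the affine maps $F(t)=A(t-\beta e_2-\theta SWt)$. So (18) also holds for linear systems in $\mathcal F$, with $A$ as a preconditioner.

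## 5 Computational efficiency

Theorems 1 and 2 together determine the optimal error.

**Theorem 3** *Put $a_j=\ln(1/\alpha_j)$. The following statements hold as $q\to\infty$, uniformly in $m\ge q+3$, $A$ and $t_0$.*

*(a) If $a_j=o(\sqrt j)$, then*
$$E_q=(1+o(1))^q\,\alpha_1\cdots\alpha_q.$$

*(b) If $a_{2j}\le Ca_j$ for some $C$ and all $j$, then*
$$\ln(1/E_q)=(1+o(1))(a_1+\cdots+a_q).$$

*In both cases the worst-case error of method (7) satisfies the same formula.*

*Proof* (a) Both (9) and (18) differ from $\alpha_1\cdots\alpha_q$ by factors $e^{o(q)}$. Indeed, $\ell^2$, $\kappa_q$, $a_{q+3}$ and $\sum_{j\le q+1}\alpha_j$ are all $o(q)$.

(b) Put $S_q=a_1+\cdots+a_q$. The doubling condition gives $qa_q\le2CS_q$, so (18) implies $\ln(1/E_q)\le(1+o(1))S_q$.

For the converse, let $e^{-p_k}$ be the supremum of $\rho_k$ over all problems in all dimensions. Then $p_{k+1}\ge p_k+\ln4$, and (8) holds for these suprema. Suppose that $x\ge1$ and $p_J\ge2x$, and take $\tau=e^{-x}$. In the last product of (8), each factor with $k<J$ is at most $e^{3x}$. The remaining factors have product at most $e^2$. Thus
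$$p_q\ge\sum_{j<q}\min(a_j,x)-3Jx-\kappa_q-2.\tag{21}$$

First choose $J=\lfloor q/12\rfloor$ and $x=\min(a_{\lceil q/2\rceil},p_J/2)$. For large $q$, (21) gives $p_q\ge qx/5$. By doubling, there are $c>0$ and $q_0\ge\max(12,1/c)$ such that
$$\frac{p_q}{a_q}\ge cq\min\Big(1,\frac{p_J}{a_J}\Big)\qquad(q\ge q_0).$$
Induction shows that $p_q/a_q$ has a positive lower bound. The same inequality then shows that $p_q/a_q\to\infty$.

Now fix $0<\eta<1$, and choose $J=\lceil\eta q\rceil$ and $x=a_q$. By doubling and the limit just proved, $p_J\ge2x$ for large $q$. Hence (21) gives
$$p_q\ge(1-6C\eta-o(1))S_q.$$
Since $\eta$ is arbitrary and $E_q\le Re^{-p_q}$, the result follows. ∎

### 5.1 Comparison between methods

Let $q(d)$ be the least $q$ for which $E_q\le10^{-d}$ in every dimension. For algebraic decay $\alpha_j=cj^{-b}$ with $b>0$, Theorem 3(a) and Stirling's formula give
$$E_q^{1/q}\sim c\Big(\frac eq\Big)^b,\qquad q(d)\sim\frac d{b\log_{10}d}.$$
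For geometric decay $\alpha_j=c\,10^{-bj}$, Theorem 3(b) gives $q(d)\sim\sqrt{2d/b}$.

*Newton–Jarratt steps.* Take $F(t)=t^2-1$ and $t_0=1+\epsilon$, with $\epsilon>0$ small. Step (1) becomes $w\mapsto w-c(w^2-1)$, where
$$1-2c=\frac{\epsilon^2(2t_0+1)}{2t_0^3}.$$
It starts from $w^{(1)}=1+\frac12\epsilon^3+O(\epsilon^4)$. Every step multiplies the error by $1-2c-c(w-1)=\frac32\epsilon^2+O(\epsilon^3)$. With one inversion, the number of steps is therefore proportional to $d$. The same iterates occur on every mesh for the periodic problem $-\Delta u+u^2=1$ with a constant starting vector.

*Restarted Krylov steps.* Suppose that each Newton step doubles the number of digits and uses a fresh Krylov iteration. For algebraic decay the inner iterations have lengths about $q/2,q/4,\dots$, counted from the last. The product of their singular value estimates then exceeds (2) by a factor of about $4^{bq}$. For geometric decay the same count requires about $1+\sqrt2$ times as many evaluations as (7). This rough count compares estimates only and is not a lower bound for Newton–Krylov methods.

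## 6 Applications to nonlinear models

The nonlinearity in Theorem 2 is nonlocal, and each evaluation is counted. In a differential equation the nonlinearity is local, and evaluations are cheap compared with solves. We now show that, for the usual kind of multi-step method, these two features do not change the leading term of the count.

Consider a grid of width $h=1/N$ on the unit cube in dimension $n\in\{1,2,3\}$, with Dirichlet or periodic boundary conditions. Grid functions take values in $\mathbb R^\nu$, with the norms
$$\|v\|^2=h^n\sum_x|v(x)|^2,\qquad \|v\|_1=h^n\sum_x|v(x)|,\qquad \|v\|_\infty=\max_x|v(x)|.$$
This rescaling of the Euclidean norm does not affect (7) or Theorem 1. Let $L_h$ be the central difference approximation of $-\sum_ib_i\partial_i^2$, with constants $b_i\in[1,2]$. We consider
$$F(t)(x)=(L_ht)(x)+f(x,t(x))=0,\qquad A=F'(t_0),\tag{22}$$
where Dirichlet data are absorbed into $f$. Write $f'$ for the derivative in the second argument. We call the problem *$M$-regular* if $f'(x,\cdot)$ is Lipschitz continuous with constant $M$, $|f'(x,t_0(x))|\le M$ for all $x$, and $\|A^{-1}\|\le M$.

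A *span method* starts from $t_0$ and generates vectors by three operations:

1. forming a linear combination of available vectors, with coefficients that may depend on the problem in any way;
2. evaluating $F(t)$ or $F^{(j)}(t)(v_1,\dots,v_j)$ at available vectors;
3. applying $A^{-1}$ to an available vector.

It returns one of the available vectors. The Newton–Jarratt family and method (7) are span methods. So are the methods of Broyden and Anderson and Newton–GMRES, when preconditioned by $A$. Methods that use coarser grids or rearrange the components of a vector are not covered.

**Theorem 4** *Let $n\in\{1,2,3\}$.*

*(a) For each $\nu$ and $M\ge1$ there are $R_0,C>0$, independent of $h$, with the following property. On every $M$-regular problem (22) with $\|t_0-t^*\|_\infty\le R_0$, method (7) satisfies*
$$\|t_q-t^*\|\le(Cq^{-2/n})^q\qquad(q\ge1).$$

*(b) There is an absolute constant $c>0$ with the following property. Let $q,r\ge1$ and $0<R\le1$. For every sufficiently small $h$, there is a $1$-regular periodic problem (22) with $\nu=2$ and $\|t_0-t^*\|_\infty\le R$ on which every span method with $q$ solves and $r$ evaluations has*
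$$\|\hat t-t^*\|\ge R\,(cRq^{-2/n})^q.$$

*Consequently, fix $M\ge1$ and $0<R\le\min(R_0,1)$, and consider span methods whose numbers of solves and evaluations are bounded independently of $h$. The least number of solves that guarantees error $10^{-d}$ on all $M$-regular periodic two-component problems with $\|t_0-t^*\|_\infty\le R$ is*
$$\Big(\frac n2+o(1)\Big)\frac d{\log_{10}d}\qquad(d\to\infty).\tag{23}$$

*Proof* Put $P=L_h+I$. Constants denoted by $C$ may change from line to line.

(a) The matrix $P$ has an orthonormal basis of eigenvectors formed from products of sines and cosines, each bounded by $2^{n/2}$. The eigenvalue for a frequency $k$ in the fundamental range is at least $1+4|k|^2$. Hence the ordered eigenvalues satisfy $\lambda_j\ge j^{2/n}/C$. Since $n\le3$,
$$\|P^{-1}v\|^2\le2^n\|v\|_1^2\sum_j\lambda_j^{-2}\le C\|v\|_1^2.$$
Also $\|A^{-1}P\|\le1+M(1+M)$. The Cauchy–Schwarz inequality now gives
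$$\|A^{-1}(F'(t)-F'(t^*))v\|\le C\|t-t^*\|\,\|v\|.$$
Furthermore, $T$ is the product of $A^{-1}P$, $P^{-1}$ and multiplication by $f'(x,t_0)-f'(x,t^*)$. Thus
$$\sigma_j(T)\le C\|t_0-t^*\|_\infty\,j^{-2/n}.$$
For sufficiently small $R_0$, conditions (3) and (4) hold with $R=R_0$ and $\alpha_j=j^{-2/n}/16$. Apply (9).

(b) *Step 1: separated eigenvalues.* Let $K=\lceil(2q+4)^{1/n}\rceil$, and consider the $K^n$ frequencies $k\in\{K+1,\dots,2K\}^n$. Put $\eta=K^{2-n}/52$. We claim that, for some $b\in[1,2]^n$, at least $q+2$ of the numbers $\sum_ib_ik_i^2$ are more than $\eta$ apart from one another.

This is clear for $n=1$. For $n=2,3$, choose $b$ uniformly at random. If $k\ne l$, some $|k_i^2-l_i^2|$ is at least $2K|k-l|_\infty$. Hence
$$\Pr\Big(\Big|\sum_ib_i(k_i^2-l_i^2)\Big|\le\eta\Big)\le\frac\eta{K|k-l|_\infty}.$$
For fixed $k$, at most $26j^{n-1}$ frequencies $l$ have $|k-l|_\infty=j$. The sum of these probabilities over $l$ is therefore at most $26\eta K^{n-2}=\frac12$. On average at least $K^n/2\ge q+2$ of the numbers are isolated, which proves the claim. Fix such a vector $b$.

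For fixed $k\ne0$ and small $h$, the function $\sqrt2\cos(2\pi k\cdot x)$ is a unit eigenvector of $P$. Its eigenvalue tends to $1+4\pi^2\sum_ib_ik_i^2$ as $h\to0$. Put $\Lambda=1000K^2\le Cq^{2/n}$. For small $h$ we obtain $q+2$ *low* eigenvalues in $[1,\Lambda]$, separated by at least $\Lambda/(C_1q)$, where $C_1$ is absolute.

Using $r$ further frequencies that grow sufficiently fast, we also obtain $r$ *high* eigenvalues. The first is at least $4\Lambda$, and each later one is at least four times its predecessor. Denote all $q+r+2$ eigenvalues by $\mu_i$, and the corresponding orthonormal eigenvectors by $\psi_i$.

*Step 2: the problem.* Let $\omega=R/2$ and $u^*=\sum_i\gamma_i\psi_i$. Take $\gamma_i=\omega/(4q+8)$ for each low eigenvalue and $\gamma_i=\omega2^{-l-2}$ for the $l$-th high one. Then $\|u^*\|_\infty\le\omega$. Put $g=(P+\omega I)u^*$ and
$$F(w,u)=(Pw-\omega,\ Pu+wu-g),\qquad t_0=(0,0).$$
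This problem is $1$-regular, with $A=\operatorname{diag}(P,P)$ and $t^*=(\omega,u^*)$. In particular, $\|t^*\|_\infty\le R$.

The matrix $P$ fixes constants. By induction, every vector generated by a span method has a constant first component. Its second component is $p(P)g$, where $p$ is a Laurent polynomial with exponents between $-q$ and $r$. Indeed, an evaluation raises the highest exponent by at most one, and a solve lowers the lowest by at most one.

Let $E$ be the error of the output, and put $Z(\lambda)=1-(\lambda+\omega)p(\lambda)$. Since $u^*-p(P)g=Z(P)u^*$, we have $|Z(\mu_i)|\le E/\gamma_i$.

*Step 3: interpolation.* The polynomial $\lambda^qZ(\lambda)$ has degree at most $q+r+1$ and equals $(-\omega)^q$ at $-\omega$. Lagrange's formula gives
$$\omega^q\le E\sum_i\frac{H_i}{\gamma_i},\qquad H_i=\mu_i^q\prod_{j\ne i}\frac{\mu_j+\omega}{|\mu_j-\mu_i|}.\tag{24}$$
In every $H_i$, the high eigenvalues larger than $\mu_i$ contribute at most the absolute constant
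$$\prod_{l\ge1}\frac{1+4^{-l}}{1-4^{-l}}.$$

Number the low eigenvalues increasingly by $i=0,\dots,q+1$. For such an $i$, the other low eigenvalues contribute at most
$$\frac{(2C_1q)^{q+1}}{i!\,(q+1-i)!}\le(4eC_1)^{q+1}.$$
Thus $H_i\le(C\Lambda)^q$.

If $\mu_i$ is the $l$-th high eigenvalue, each smaller high eigenvalue contributes at most $1$. The low ones contribute at most $(4\Lambda/\mu_i)^{q+2}$. Since $\mu_i\ge4^l\Lambda$, we get $H_i\le(C\Lambda)^q16^{-l}$.

It follows that $\sum_iH_i/\gamma_i\le(C\Lambda)^q/\omega$, with $C$ independent of $q$ and $r$. Now (24) gives $E\ge\omega(\omega/(C\Lambda))^q$, which proves (b).

For fixed $R$, both bounds have logarithm $-\frac2nq\ln q+O(q)$. Since (7) is a span method with $r=q$, formula (23) follows. ∎

Part (a) applies to the Poisson model $\Delta u=u^2$ on the unit square, which is Example 7 of Sharma and Kumar (2022). It is $M$-regular, uniformly in the mesh, for nonnegative and uniformly bounded starting vectors. From a sufficiently close starting vector of this kind, one factorization and $(1+o(1))\,d/\log_{10}d$ solves give $d$ digits of the discrete solution on every mesh.

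## 7 Conclusions

For the local problem class (3)–(4) in large dimension, the best convergence obtainable with one frozen inverse is governed by the singular value bounds $\alpha_j$. When $\ln(1/\alpha_j)=o(\sqrt j)$, the optimal error after $q$ evaluations is their product, up to a factor $(1+o(1))^q$. The weighted multisecant method (7) attains it with function values alone. Jacobian–vector products, additional solves and randomization cannot improve this rate.

For the reaction–diffusion systems of Sect. 6, the optimal mesh-independent number of solves among span methods is given by (23). Repeating the Newton–Jarratt step with one inversion can cost more by a factor of order $\log d$.

These results concern exact arithmetic, and method (7) stores all previous steps. Its behaviour under rounding and with limited storage is not analyzed here.

## References

Anderson DG (1965) Iterative procedures for nonlinear integral equations. J ACM 12:547–560

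Antal I, Karátson J (2008) A mesh independent superlinear algorithm for some nonlinear nonsymmetric elliptic systems. Comput Math Appl 55:2185–2196

Axelsson O, Karátson J (2007) Mesh independent superlinear PCG rates via compact-equivalent operators. SIAM J Numer Anal 45:1495–1516

Castro Marín RA (2026) Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801

Colbrook MJ (2026) Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660

Dereziński M, Epperly EN, Meyer RA (2026) The matrix-vector complexity of $Ax=b$. arXiv:2602.04842

Gay DM, Schnabel RB (1978) Solving systems of nonlinear equations by Broyden's method with projected updates. In: Nonlinear programming 3. Academic Press, New York, pp 245–281

Griewank A (1987) The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. SIAM J Numer Anal 24:684–705

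Johnson DD (1988) Modified Broyden's method for accelerating convergence in self-consistent calculations. Phys Rev B 38:12807–12813

Kelley CT, Sachs EW (1991) A new proof of superlinear convergence for Broyden's method in Hilbert space. SIAM J Optim 1:146–150

Lin D, Ye H, Zhang Z (2021) Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974

Moret I (1997) A note on the superlinear convergence of GMRES. SIAM J Numer Anal 34:513–516

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Nevanlinna O (1993) Convergence of iterations for linear equations. Birkhäuser, Basel

Sachs EW (1986) Broyden's method in Hilbert space. Math Program 35:71–82

Shamanskii VE (1967) A modification of Newton's method. Ukr Math J 19:118–122

Sharma JR, Kumar S (2022) A class of accurate Newton–Jarratt-like methods with applications to nonlinear models. Comput Appl Math 41

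Traub JF (1964) Iterative methods for the solution of equations. Prentice-Hall, Englewood Cliffs

Vanderbilt D, Louie SG (1984) Total energies of diamond (111) surface reconstructions by a linear combination of atomic orbitals method. Phys Rev B 30:6118–6130

Walker HF, Ni P (2011) Anderson acceleration for fixed-point iterations. SIAM J Numer Anal 49:1715–1735

Winther R (1980) Some superlinear convergence results for the conjugate gradient method. SIAM J Numer Anal 17:14–17
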